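# Proving Convergence of Feedback Spiking Neural Networks by Counting Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback spiking neural networks can be trained by implicit differentiation because their average firing rates tend to the solution of a fixed-point equation. This is the main theorem of Xiao et al. (2021), stated for continuous, discrete and multi-layer integrate-and-fire networks. However, both the original argument and its textbook replacement treat the rates as inexact iterates of a contraction, and must follow the errors through time. In this work, we remove the iteration by using the fact that a rate is a spike count divided by time. In discrete time, the feedback delay changes a count by at most one. Every limit point of the rates is therefore an equilibrium, and the norm condition is needed only for uniqueness. In continuous time, the delay can only lower a count, and the proof reduces to two inequalities. We obtain all three versions at full strength, with no fixed-point theorem, induction over time or geometric series. A separate argument shows that the discrete versions remain true without their assumption on membrane potentials.

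## 1 Introduction

Spiking neural networks (SNNs) compute with binary events, which makes them attractive for low-power hardware and awkward for gradient descent. Xiao, Meng, Zhang, Wang and Lin [1] train feedback SNNs (FSNNs) by differentiating an equilibrium equation in place of the spike dynamics. Their method rests on a convergence theorem for integrate-and-fire (IF) neurons. If the average input converges, a residual membrane potential stays bounded, and the feedback is small in spectral norm, then the average firing rates converge to a solution of $\mathbf a=f(\mathbf a)$. They state it in continuous time, in discrete time, and for several layers [1, Theorems 1–3].

The proof in [1] estimates the difference of successive rates, unrolls that estimate, and in the multi-layer case expands the errors layer by layer. It also has a gap. It shows that successive differences tend to zero and then invokes Cauchy's test, which requires more. A spike train that is alternately on and off for $1,2,4,8,\dots$ steps has an average whose successive differences vanish, yet this average has no limit.

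The gap can be closed by standard means, and this gives the simplest earlier route that we know. Banach's theorem [2] supplies a fixed point $\mathbf a^*$. The distance $e(t)$ from the rates to $\mathbf a^*$ satisfies $e(t)\le\gamma e(t-\Delta)+o(1)$, where $\Delta$ is the delay and $\gamma<1$. An induction over time then yields $e(t)\to0$, as in Ostrowski's theorem on inexact iteration [3, 4].

In this work, we show that both the fixed-point theorem and the induction can be dropped. The feedback term is a delayed spike count divided by $t$, and a delayed count can be compared directly with the present one. Our contributions are as follows:

1. We prove the continuous-time theorem by two inequalities, one for boundedness and one for convergence.
2. We prove the discrete and multi-layer theorems by passing to the limit in an identity at a single time. The proof works whenever the equilibrium is unique, whatever the size of the weights.
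3. As a supplement, we remove the assumption on membrane potentials in discrete time. The first two contributions do not depend on this result.

## 2 Related Work

**Equilibria of Spiking Networks.** Theorems 1–3 below, and the splitting of the potential in their hypotheses, are due to Xiao et al. [1]. The closest precedent for our discrete proof is the work of Tang, Lin and Davies [5] on an inhibitory network for sparse coding. They show that limit points of the averaged currents are equilibria and conclude by uniqueness. We use the same pattern for the networks of [1]. Chou, Chung and Lu [6] obtain convergence rates for positive semidefinite connectivity. Oh and Lee [7] view discrete spiking dynamics as a damped fixed-point iteration. Their analysis uses Banach's theorem and a one-step estimate under a condition on $\|\mathbf W\|_\infty$, which is not comparable with the spectral-norm condition.

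**Contractions and Best Responses.** Proving the Cauchy property through diameters of orbits, and proving boundedness by absorbing a term into the left side of an inequality, are classical devices of metric fixed-point theory [8, 9]; see [10] for an exposition. Our continuous-time proof uses both. What we add is that monotonicity of spike counts permits the absorption at a single time. Our supplementary theorem borrows fluid limits from queueing theory [11] and adapts the gap function used for best-response dynamics [12]. It is closely related to Hough's convergence theorem for generalized fictitious play on strongly monotone variational inequalities [13].

## 3 Preliminaries

### 3.1 Integrate-and-Fire Models

A network has potentials $\mathbf u$, spike trains $\mathbf s$, inputs $\mathbf x$, feedback weights $\mathbf W$, input weights $\mathbf F$, bias $\mathbf b$ and threshold $V_{th}>0$. Potentials start at zero, and no spikes occur at times $t\le0$.

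In continuous time, with feedback delay $\Delta\ge0$,

$$\frac{\mathrm d\mathbf u}{\mathrm dt}=\mathbf W\mathbf s(t-\Delta)+\mathbf F\mathbf x(t)+\mathbf b-V_{th}\mathbf s(t),\tag{1}$$

where $s_i$ is a locally finite sum of Dirac masses at the firing times of neuron $i$. The spike counts, average firing rates and average inputs are

$$\mathbf S(t)=\int_0^t\mathbf s(\tau)\,\mathrm d\tau,\qquad \mathbf a(t)=\frac{\mathbf S(t)}t,\qquad \overline{\mathbf x}(t)=\frac1t\int_0^t\mathbf x(\tau)\,\mathrm d\tau .$$

In discrete time,

$$\mathbf u[t+1]=\mathbf u[t]+\mathbf W\mathbf s[t]+\mathbf F\mathbf x[t]+\mathbf b-V_{th}\mathbf s[t+1].\tag{2}$$

Here $s_i[t+1]=1$ if the potential of neuron $i$ before the last subtraction is at least $V_{th}$, and $s_i[t+1]=0$ otherwise. No theorem below depends on the convention at equality. We put

$$\mathbf S[t]=\sum_{\tau=1}^t\mathbf s[\tau],\qquad \mathbf a[t]=\frac{\mathbf S[t]}t,\qquad \overline{\mathbf x}[t]=\frac1{t+1}\sum_{\tau=0}^t\mathbf x[\tau].$$

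### 3.2 Limits and Activation Functions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The functions $\mathrm{ReLU}(z)=\max(z,0)$ and $\sigma(z)=\min(\max(z,0),1)$ act on each coordinate, and both are 1-Lipschitz.

The proofs of Theorems 1–3 use two facts about $\mathbb R^n$. A bounded sequence has a limit point, and converges if it has only one (Bolzano–Weierstrass). A function $\mathbf a(t)$ converges as $t\to\infty$ if $\limsup_{t,t'\to\infty}\|\mathbf a(t)-\mathbf a(t')\|=0$ (Cauchy's criterion).

## 4 Convergence by Counting Spikes

In this section, we derive an identity for the rates in each model and then state the corresponding theorem. We treat one layer first and several layers next. Finally, we return to the assumption on the potentials.

### 4.1 Equilibrium States of a Single Layer

#### 4.1.1 Continuous View

Integrating Eq. (1) gives $\mathbf u(t)/t=\mathbf v(t)-V_{th}\mathbf a(t)$, where

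$$\mathbf v(t)=\mathbf W\,\frac{\mathbf S(t-\Delta)}t+\mathbf F\overline{\mathbf x}(t)+\mathbf b .$$

As in [1], define $\mathbf u^-(t)=t\min(\mathbf v(t),0)$ and the residual potential $\mathbf u^+=\mathbf u-\mathbf u^-$. Since $v-\min(v,0)=\mathrm{ReLU}(v)$, we obtain

$$\mathbf a(t)=\mathrm{ReLU}\left(\frac1{V_{th}}\left(\mathbf W\,\frac{\mathbf S(t-\Delta)}t+\mathbf F\overline{\mathbf x}(t)+\mathbf b\right)\right)-\frac{\mathbf u^+(t)}{V_{th}\,t}.\tag{3}$$

This is Eq. (6) of [1], with the feedback written as a count.

**Theorem 1.** *In the continuous IF model, suppose that $\overline{\mathbf x}(t)\to\mathbf x^*$, that $|u_i^+(t)|\le c$ for some $c$ and all $i,t$, and that $\|\mathbf W\|\le\gamma V_{th}$ with $\gamma<1$. Then $\mathbf a(t)$ has a limit $\mathbf a^*$, and*

$$\mathbf a^*=\mathrm{ReLU}\big((\mathbf W\mathbf a^*+\mathbf F\mathbf x^*+\mathbf b)/V_{th}\big).$$

Appendix A gives the proof. Counts never decrease, so Eq. (3) gives $\|\mathbf a(t)\|\le\gamma\|\mathbf a(t)\|+O(1)$. The oscillation $D$ of $\mathbf a$ at infinity is then finite, and the same equation gives $D\le\gamma D$.

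#### 4.1.2 Discrete View

Sum Eq. (2) and use $\mathbf S[t-1]=\mathbf S[t]-\mathbf s[t]$. This gives $\mathbf u[t]/t=\mathbf v[t]-V_{th}\mathbf a[t]$, where

$$\mathbf v[t]=\mathbf W\mathbf a[t]-\frac{\mathbf W\mathbf s[t]}t+\mathbf F\overline{\mathbf x}[t-1]+\mathbf b .$$

As in [1], define $\mathbf u^-[t]=t\min(\max(\mathbf v[t]-V_{th},0),\mathbf v[t])$ and $\mathbf u^+=\mathbf u-\mathbf u^-$. Since $v-\min(\max(v-V_{th},0),v)=V_{th}\,\sigma(v/V_{th})$, we obtain

$$\mathbf a[t]=\sigma\left(\frac1{V_{th}}\left(\mathbf W\mathbf a[t]-\frac{\mathbf W\mathbf s[t]}t+\mathbf F\overline{\mathbf x}[t-1]+\mathbf b\right)\right)-\frac{\mathbf u^+[t]}{V_{th}\,t}.\tag{4}$$

This is Eq. (9) of [1], but the same vector $\mathbf a[t]$ now stands on both sides. It is the equilibrium equation up to vanishing terms, so there is no recursion to analyze.

**Theorem 2.** *In the discrete IF model, suppose that $\overline{\mathbf x}[t]\to\mathbf x^*$, that $|u_i^+[t]|\le c$ for some $c$ and all $i,t$, and that $\|\mathbf W\|\le\gamma V_{th}$ with $\gamma<1$. Then $\mathbf a[t]$ has a limit $\mathbf a^*$, and*

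$$\mathbf a^*=\sigma\big((\mathbf W\mathbf a^*+\mathbf F\mathbf x^*+\mathbf b)/V_{th}\big).$$

This is also proved in Appendix A.

### 4.2 Multi-layer Structure

Consider $N$ layers, the last of which feeds back to the first:

$$\begin{aligned}
\mathbf u^1[t+1]&=\mathbf u^1[t]+\mathbf W^1\mathbf s^N[t]+\mathbf F^1\mathbf x[t]+\mathbf b^1-V_{th}\mathbf s^1[t+1],\\
\mathbf u^l[t+1]&=\mathbf u^l[t]+\mathbf F^l\mathbf s^{l-1}[t+1]+\mathbf b^l-V_{th}\mathbf s^l[t+1],\qquad 2\le l\le N.
\end{aligned}\tag{5}$$

Let

$$f_1(\mathbf z,\mathbf x)=\sigma\big((\mathbf W^1\mathbf z+\mathbf F^1\mathbf x+\mathbf b^1)/V_{th}\big),\qquad f_l(\mathbf z)=\sigma\big((\mathbf F^l\mathbf z+\mathbf b^l)/V_{th}\big).$$

Summing each line of Eq. (5) and splitting each potential as in Section 4.1.2 gives

$$\begin{aligned}
\mathbf a^1[t]&=f_1\left(\mathbf a^N[t]-\frac{\mathbf s^N[t]}t,\ \overline{\mathbf x}[t-1]\right)-\frac{\mathbf u^{1+}[t]}{V_{th}\,t},\\
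\mathbf a^l[t]&=f_l\big(\mathbf a^{l-1}[t]\big)-\frac{\mathbf u^{l+}[t]}{V_{th}\,t},\qquad 2\le l\le N.
\end{aligned}\tag{6}$$

**Theorem 3.** *In the multi-layer IF model, suppose that $\overline{\mathbf x}[t]\to\mathbf x^*$, that $|u_i^{l+}[t]|\le c$ for some $c$ and all $i,l,t$, and that $\|\mathbf W^1\|\|\mathbf F^N\|\cdots\|\mathbf F^2\|\le\gamma V_{th}^N$ with $\gamma<1$. Then each $\mathbf a^l[t]$ has a limit $\mathbf a^{l*}$, and*

$$\mathbf a^{1*}=f_1\big(f_N\circ\cdots\circ f_2(\mathbf a^{1*}),\mathbf x^*\big),\qquad \mathbf a^{l*}=f_l\big(\mathbf a^{(l-1)*}\big)\quad(2\le l\le N).\tag{7}$$

Appendix B gives the proof. All rates in Eq. (6) are taken at the same time, so the additional layers need no error estimates.

### 4.3 Removing the Assumption on Potentials

The bound on $\mathbf u^+$ is an assumption about the trajectory, and it can fail. Take one neuron with $W=b=0$ and $F=V_{th}=1$. For $k=1,2,\dots$, feed it $k$ inputs equal to $1$ followed by $k$ inputs equal to $-1$. The average input tends to $0$, but $u^+=-k$ at the end of the $k$-th block. In discrete time the assumption turns out to be unnecessary.

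**Theorem 4.** *Theorems 2 and 3 remain true when the bound on the residual potentials is deleted from their hypotheses.*

Appendix C gives the proof, which is longer than the previous ones and uses the firing rule. It is guided by an analogy with fictitious play. For one layer, $\mathbf a[t+1]$ averages $\mathbf a[t]$ with the vector $\mathbf s[t+1]$. That vector maximizes $\langle\mathbf s,\mathbf W\mathbf a[t]+\mathbf F\mathbf x^*+\mathbf b-V_{th}\mathbf a[t]+o(1)\rangle$ over the unit cube.

## 5 Comparison with Earlier Proofs

Table 1 lists what each argument needs. All of them start from the same rate equations.

**Table 1:** Ingredients of the convergence proofs.

| Ingredient | Original argument [1] | Banach and Ostrowski [2, 3] | Theorem 1 here | Theorems 2, 3 here |
|---|---|---|---|---|
| Fixed point constructed beforehand | no | yes | no | no |
| Induction over time | yes | yes | no | no |
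| Geometric series | yes | in the usual proofs | no | no |
| Contraction estimate across times | iterated | iterated | used once | none |
| Role of the norm condition | damping of errors | existence, damping of errors | two inequalities | uniqueness only |

In our proofs of Theorems 1–3, the existence of the equilibrium is a by-product of convergence. The saving is largest in discrete time, where the convergence analysis disappears. In continuous time one contraction estimate remains. There is no need to split time into arithmetic progressions of step $\Delta$, as [1] does, and zero delay is covered as well.

The shorter proofs also give more. They use the bound on $\mathbf u^+$ only through $\mathbf u^+=o(t)$. In Theorems 2 and 3, the norm condition can be replaced by the weaker assumption that the equilibrium equations have at most one solution.

## 6 Conclusion

In this work, we prove the equilibrium theorem of Xiao et al. in all three of its forms, from the model equations and elementary facts about limits. The simplification comes from two properties of spike counts: they never decrease, and in discrete time they grow by at most one per step. We also show that, in discrete time, convergence of the average input and the norm condition are sufficient by themselves.

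## References

[1] M. Xiao, Q. Meng, Z. Zhang, Y. Wang and Z. Lin. Training feedback spiking neural networks by implicit differentiation on the equilibrium state. *NeurIPS*, 2021. arXiv:2109.14247.

[2] S. Banach. Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales. *Fund. Math.* 3:133–181, 1922.

[3] A. M. Ostrowski. The round-off stability of iterations. *Z. Angew. Math. Mech.* 47:77–81, 1967.

[4] J. R. Jachymski. An extension of A. Ostrowski's theorem on the round-off stability of iterations. *Aequationes Math.* 53:242–253, 1997.

[5] P. T. P. Tang, T.-H. Lin and M. Davies. Sparse coding by spiking neural networks: convergence theory and computational results. arXiv:1705.05475, 2017.

[6] C.-N. Chou, K.-M. Chung and C.-J. Lu. On the algorithmic power of spiking neural networks. arXiv:1803.10375, 2018.

[7] H. Oh and Y. Lee. Spiking neural networks incrementally track firing-rate networks. arXiv:2611.27322, 2026.

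[8] F. E. Browder. On the convergence of successive approximations for nonlinear functional equations. *Indag. Math.* 30:27–35, 1968.

[9] Lj. B. Ćirić. A generalization of Banach's contraction principle. *Proc. Amer. Math. Soc.* 45:267–273, 1974.

[10] M. Bessenyei. The contraction principle in extended context. arXiv:1605.03950, 2016.

[11] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5:49–77, 1995.

[12] J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *J. Econom. Theory* 144:1665–1693, 2009.

[13] M. Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

## Appendix A: Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** The map $f(\mathbf z)=\mathrm{ReLU}((\mathbf W\mathbf z+\mathbf F\mathbf x^*+\mathbf b)/V_{th})$ is $\gamma$-Lipschitz, and Eq. (3) gives

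$$\mathbf a(t)=f\big(\mathbf S(t-\Delta)/t\big)+o(1).$$

Counts never decrease, so $0\le\mathbf S(t-\Delta)/t\le\mathbf a(t)$ in each coordinate. Hence

$$\|\mathbf a(t)\|\le\|f(\mathbf 0)\|+\gamma\|\mathbf a(t)\|+o(1),$$

and $\mathbf a(t)$ is bounded for large $t$. Since $\mathbf S(t-\Delta)/t=(1-\Delta/t)\,\mathbf a(t-\Delta)$, it follows that

$$\mathbf a(t)=f\big(\mathbf a(t-\Delta)\big)+o(1).\tag{8}$$

The number $D=\limsup_{t,t'\to\infty}\|\mathbf a(t)-\mathbf a(t')\|$ is finite, and by Eq. (8),

$$D\le\gamma\limsup_{t,t'\to\infty}\|\mathbf a(t-\Delta)-\mathbf a(t'-\Delta)\|=\gamma D .$$

So $D=0$ and $\mathbf a(t)$ has a limit $\mathbf a^*$. Letting $t\to\infty$ in Eq. (8) gives $\mathbf a^*=f(\mathbf a^*)$. ∎

**Proof of Theorem 2.** Let $f(\mathbf z)=\sigma((\mathbf W\mathbf z+\mathbf F\mathbf x^*+\mathbf b)/V_{th})$. Since $\mathbf s[t]/t\to\mathbf 0$, $\mathbf u^+[t]/t\to\mathbf 0$ and $\overline{\mathbf x}[t]\to\mathbf x^*$, Eq. (4) shows that every limit point of $\mathbf a[t]$ is a fixed point of $f$. Two fixed points $\mathbf z,\tilde{\mathbf z}$ satisfy $\|\mathbf z-\tilde{\mathbf z}\|\le\gamma\|\mathbf z-\tilde{\mathbf z}\|$, so they coincide. The sequence $\mathbf a[t]$ lies in the unit cube and has only one limit point, so it converges to that point. ∎

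## Appendix B: Proof of Theorem 3

**Proof.** The vector $(\mathbf a^1[t],\dots,\mathbf a^N[t])$ lies in a unit cube. Let $(\mathbf z^1,\dots,\mathbf z^N)$ be a limit point. Passing to the limit in Eq. (6) along the corresponding subsequence gives

$$\mathbf z^1=f_1(\mathbf z^N,\mathbf x^*),\qquad \mathbf z^l=f_l(\mathbf z^{l-1})\quad(2\le l\le N).$$

Thus $\mathbf z^1$ is a fixed point of $f_1(f_N\circ\cdots\circ f_2(\cdot),\mathbf x^*)$. This map has Lipschitz constant at most $\|\mathbf W^1\|\|\mathbf F^N\|\cdots\|\mathbf F^2\|/V_{th}^N\le\gamma<1$, so it has no other fixed point. Since $\mathbf z^1$ determines $\mathbf z^2,\dots,\mathbf z^N$, the limit point is unique. The rates converge to it, and it satisfies Eq. (7). ∎

## Appendix C: Proof of Theorem 4

This appendix alone uses three further standard results.

- A contraction of $\mathbb R^n$ has exactly one fixed point (Banach).
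- A uniformly bounded sequence of 1-Lipschitz functions on $[0,1]$ has a uniformly convergent subsequence (Arzelà–Ascoli).
- A Lipschitz function on $[0,1]$ is differentiable almost everywhere, and its increments are the integrals of its derivative (Lebesgue).

**Proof.** One layer is the case $N=1$. Dividing potentials, weights and biases by $V_{th}$, we may take $V_{th}=1$. Stack the layers into single vectors, and define

$$(\mathbf A\mathbf z)^1=\mathbf W^1\mathbf z^N,\qquad(\mathbf A\mathbf z)^l=\mathbf F^l\mathbf z^{l-1}\ \ (l\ge2),\qquad\mathbf h=(\mathbf F^1\mathbf x^*+\mathbf b^1,\mathbf b^2,\dots,\mathbf b^N).$$

By Banach's theorem, Eq. (7) has a solution $\mathbf a^*$, and in this notation $\mathbf a^*=\sigma(\mathbf A\mathbf a^*+\mathbf h)$. Summing Eq. (5) gives

$$\mathbf u[t]=t\mathbf h-(\mathbf I-\mathbf A)\mathbf S[t]+o(t).\tag{9}$$

*A weighted norm.* Choose $g_1>\|\mathbf W^1\|$ and $g_l>\|\mathbf F^l\|$ for $l\ge2$ such that $\rho=(g_1\cdots g_N)^{1/N}<1$. Put $w_l=\rho^l/(g_1\cdots g_l)$, so that $w_0=w_N=1$ and $w_lg_l=\rho w_{l-1}$. For the inner product $\langle\mathbf p,\mathbf q\rangle_w=\sum_{l=1}^Nw_l^2\langle\mathbf p^l,\mathbf q^l\rangle$, these relations give $\|\mathbf A\mathbf z\|_w\le\rho\|\mathbf z\|_w$.

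*A scaling limit.* Extend $\mathbf S$ linearly between integers, and put $\mathbf Y_T(\tau)=\mathbf S[\tau T]/T$ for $0\le\tau\le1$. Each coordinate of $\mathbf Y_T$ starts at $0$, is nondecreasing and is 1-Lipschitz. Hence every sequence of integers $T\to\infty$ has a subsequence along which $\mathbf Y_T$ converges uniformly to some $\mathbf Y$ with the same properties. Since $\mathbf Y_T(1)=\mathbf a[T]$, it suffices to prove $\mathbf Y(1)=\mathbf a^*$.

Let $\mathbf U(\tau)=\tau\mathbf h-(\mathbf I-\mathbf A)\mathbf Y(\tau)$. By Eq. (9), along the subsequence,

$$\max_{0\le t\le T}\big\|\mathbf u[t]/T-\mathbf U(t/T)\big\|\to0 .$$

The firing rule gives $s_i[t]=1$ when $u_i[t]>1$, and $s_i[t]=0$ when $u_i[t]<0$. If $U_i>0$ on a closed interval, then for large $T$ neuron $i$ fires at every step $t$ with $t/T$ in that interval. Therefore $Y_i'=1$ where $U_i>0$. Likewise $Y_i'=0$ where $U_i<0$.

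Where $U_i=0$, the nonnegative Lipschitz functions $\mathrm{ReLU}(U_i)$ and $\mathrm{ReLU}(U_i)-U_i$ both attain their minimum. Their derivatives, and hence $U_i'$, vanish almost everywhere on this set. Combining the three cases,

$$\mathrm{ReLU}(U_i)'=Y_i'\,U_i'\quad\text{almost everywhere.}\tag{10}$$

*An energy.* Write $l(i)$ for the layer of neuron $i$, and set

$$E(\tau)=\sum_iw_{l(i)}^2\big(\mathrm{ReLU}(U_i(\tau))-a_i^*U_i(\tau)\big).$$

This function is Lipschitz and $E(0)=0$. Also $E\ge0$, because $0\le a_i^*\le1$.

Put $\mathbf r=\mathbf h-(\mathbf I-\mathbf A)\mathbf a^*$ and $\mathbf d=\mathbf Y'-\mathbf a^*$. Since $\mathbf a^*=\sigma(\mathbf a^*+\mathbf r)$, we have $a_i^*=1$ when $r_i>0$ and $a_i^*=0$ when $r_i<0$. As $0\le Y_i'\le1$, it follows that $d_ir_i\le0$ for all $i$. Moreover $\mathbf U'=\mathbf r-(\mathbf I-\mathbf A)\mathbf d$. So Eq. (10) gives, almost everywhere,

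$$E'=\langle\mathbf d,\mathbf U'\rangle_w=\langle\mathbf d,\mathbf r\rangle_w-\langle\mathbf d,(\mathbf I-\mathbf A)\mathbf d\rangle_w\le-(1-\rho)\|\mathbf d\|_w^2 .$$

Integration yields $0\le E(1)\le-(1-\rho)\int_0^1\|\mathbf d\|_w^2\,\mathrm d\tau$. Hence $\mathbf Y'=\mathbf a^*$ almost everywhere, and $\mathbf Y(1)=\mathbf a^*$. ∎

## Appendix D: Discussion of Limitations

The proofs of Theorems 1–3 use the definition of $\mathbf a$ as a firing rate, which is the setting of [1]. They do not replace Ostrowski's theorem for arbitrary inexact iterations. We have not revisited the approximation propositions of [1] for leaky neurons, whose errors need not vanish. Theorem 4 gives no rate of convergence, and we do not claim its continuous-time analogue.
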